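# Measurement recoverability, local broadcasting, and the distance to classical-quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surprisal of measurement recoverability $D_F$ of Seshadreesan and Wilde vanishes exactly on classical-quantum states. This paper determines how far from that set a state can be when $D_F$ is small. Among finite-dimensional bipartite states with $D_F\le\varepsilon$ whose smaller local dimension is at most $d$, the largest possible trace distance is $\min\{1,(\varepsilon\log^2d)^{1/8}\}$, up to universal constant factors, for all $d\ge2$ and $\varepsilon>0$. If the dimensions are unrestricted, an approximate fixed point of an entanglement-breaking channel can be almost maximally far from every classical-quantum state. The same formula holds when recovery from a measurement is weakened to broadcasting to two receivers, which gives an optimal robust no-local-broadcasting theorem. The upper bound rests on an entropic theorem with no dimension factor: if a local broadcast loses mutual information $\delta$ on average over its two outputs, then the state is within $O(\delta^{1/4})$ of a classical-quantum state. This exponent is also optimal. The entropic theorem gives dimension-free lower bounds on the regularized discord and on the gap between squashed entanglement and coherent information.

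## 1 Introduction

A state $\rho_{AB}$ is classical-quantum if it is unchanged by measuring $A$ in some orthonormal basis. These are the states with zero quantum discord [OZ01]. They are also the states whose $A$ system can be broadcast to two receivers [PHH08, LS10], a fact that extends the no-broadcasting theorem [BCF+96].

Seshadreesan and Wilde [SW14] based a correlation measure on a further characterization, as fixed points of entanglement-breaking channels. Their *surprisal of measurement recoverability* is
$$D_F(\overline A;B)_\rho\equiv-\log\sup_{\mathcal E_A}F(\rho_{AB},\mathcal E_A(\rho_{AB})),$$
where $\mathcal E_A$ measures $A$ and then prepares a state of $A$. They proved that $D_F$ vanishes only on classical-quantum states. Using [FR15], they also showed that it is a lower bound on the discord. They suggested that classicality may be too restrictive a condition in the approximate setting, and proposed to replace the distance to classical-quantum states by the error of recovery from a measurement.

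This raises a question about the two notions: *how far from classical can a state be if it is almost recoverable from a measurement?*

Earlier work does not give such a bound. Piani [Pia16] defined a hierarchy of semidefinite programs converging to $D_F$, whose $k$th level measures the fidelity of broadcasting to $k$ receivers. He observed that each level $k\ge2$ is faithful, by the exact no-local-broadcasting theorem. Approximate broadcasting is also studied in [LW17, XFWD17]. The discord is the limit of the average loss of mutual information as the number of receivers grows [BPH15]. For two receivers, the closest result known to us is due to Qiu, Han, and Gu [QHG26]: if $I(B;A_2|A_1)$ is small, then a measurement of $A_1$ nearly screens $B$ from $A_2$. Their error depends on $|B|$, and their conclusion concerns a measurement record rather than the distance to classical states.

Dimension-free stability cannot be taken for granted. Small squashed entanglement does not imply closeness to separable states [CSW12], whereas small conditional entanglement of mutual information does [Yan26].

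## 2 Summary of results

All systems are finite-dimensional. We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The trace distance from $\rho_{AB}$ to the classical-quantum states is denoted by $\|\rho-\mathrm{CQ}\|_1$.

### 2.1 Measurement recoverability

1. **(Optimal faithfulness, Theorem 14)** For all integers $d\ge2$ and all $\varepsilon>0$,
$$\sup\big\{\|\rho-\mathrm{CQ}\|_1:\ \min\{|A|,|B|\}\le d,\ D_F(\overline A;B)_\rho\le\varepsilon\big\}\asymp\min\{1,(\varepsilon\log^2d)^{1/8}\}.\tag{2.1}$$

2. **(Two receivers suffice, Theorem 14)** The same formula holds with $D_F$ replaced by the surprisal of the best two-receiver broadcast, or by any level $k\ge 2$ of Piani's hierarchy.

3. **(Maximal separation, Proposition 15)** In growing dimensions, there are separable states with $D_F\to0$ and $\|\rho-\mathrm{CQ}\|_1\to2$.

### 2.2 Broadcasting loss

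Let $\Delta(\overline A;B)_\rho$ be the least average loss of mutual information with $B$ when $A$ is distributed to two receivers.

1. **(Dimension-free faithfulness, Theorem 8)** $\Delta(\overline A;B)_\rho\gtrsim\|\rho-\mathrm{CQ}\|_1^4$. The exponent four is optimal.

2. **(Consequences, Corollary 9)** The same lower bound holds for the regularized discord of $\rho_{AB}$. It also holds for the squashed entanglement minus the coherent information of $\rho_{BC}$, where $C$ purifies $\rho_{AB}$.

### 2.3 Origin of the methods

Proposition 3 uses the complex interpolation approach to recoverability of [Wil15, JRS+18]. Proposition 4 uses a commutator identity in the spirit of Arthurs and Kelly [AK65]. Proposition 5 adapts the argmax rounding of Jeronimo, Wu, and Xu [JWX26] to three different systems. Proposition 7 runs the sampling algorithm of [HKPV06] and tracks a functional modeled on the spread of Wannier functions [MV97]. The examples use a shifting clock register, as in entanglement catalysis [DFLY05], with the sine weights of [BDM99].

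## 3 Preliminaries

**States, norms, and entropies.** Logarithms are natural. The fidelity is $F(\rho,\tau)\equiv\|\sqrt\rho\sqrt\tau\|_1^2$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ are the trace, Hilbert–Schmidt, and operator norms. Identity tensor factors are usually omitted. The discord $D(\overline A;B)$ is the infimum of $I(A;B)-I(X;B)$ over measurements $A\to X$. The squashed entanglement $E^{\rm sq}(B;C)$ is the infimum of $\frac12I(B;C|E)$ over extensions. It is additive on tensor products [CW04]. The coherent information is $I(B\rangle C)\equiv-H(B|C)$.

**Dephasings and blocks.** A *dephasing* is a channel $\Pi(\cdot)=\sum_kP_k(\cdot)P_k$, where the $P_k$ project onto the vectors of an orthonormal basis of $A$. Its outputs are classical-quantum. Given a basis of $A$, the *blocks* of an operator $Y$ on $AB$ are the operators $Y_{jk}\equiv\langle j|Y|k\rangle$ on $B$.

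**Frames.** A *frame* is a finite family of vectors with $\sum_x|v_x\rangle\langle v_x|=I_A$. For $Y$ on $AB$ and $T$ on $B$, we write $Yv$ and $v\otimes T$ for the operators $Y(|v\rangle\otimes I_B)$ and $|v\rangle\otimes T$ from $B$ to $AB$. Since $\sum_x|x\rangle\langle v_x|$ is an isometry,
$$\sum_x\|Yv_x\|_2^2=\|Y\|_2^2,\qquad\Big\|\sum_xY_x\langle v_x|\Big\|_2^2\le\sum_x\|Y_x\|_2^2,\qquad\Big\|\sum_xv_x\otimes T_x\Big\|_2^2\le\sum_x\|T_x\|_2^2,\tag{3.1}$$
for all operators $Y_x$ from $B$ to $AB$ and $T_x$ on $B$.

## 4 Broadcasting loss

In this section we define the broadcasting loss and prove that it controls the distance to classical-quantum states.

**Definition 1 (Broadcasting loss).** For a state $\rho_{AB}$, let
$$\Delta(\overline A;B)_\rho\equiv\inf_{\Lambda_{A\to A_1A_2}}\Big\{I(A;B)_\rho-\tfrac12I(A_1;B)_{\Lambda(\rho)}-\tfrac12I(A_2;B)_{\Lambda(\rho)}\Big\},$$
where the infimum is over channels with outputs of any finite dimension.

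Giving the environment of $\Lambda$ to the second receiver cannot increase the loss. It therefore suffices to consider isometries $V:A\to A_1A_2$.

**Proposition 2 (Relation to other measures).** If $C$ purifies $\rho_{AB}$, then
$$\Delta(\overline A;B)_\rho=E^{\rm sq}(B;C)-I(B\rangle C)\le\lim_{n\to\infty}\tfrac1nD(\overline{A^n};B^n)_{\rho^{\otimes n}}.$$

**Proof.** After an isometry $V$, the state on $A_1A_2BC$ is pure, so $I(B;C|A_1)=H(B|A_1)+H(B|A_2)$. Also $H(B|A)=I(B\rangle C)$. The average loss is thus $\frac12I(B;C|A_1)-I(B\rangle C)$. Every extension of $\rho_{BC}$ arises in this way, which proves the equality. It follows that $\Delta$ is additive. Measuring $A$ and copying the outcome shows that $\Delta\le D$, and we apply this to $\rho^{\otimes n}$. ∎

### 4.1 From a broadcast to three agreeing observables

Fix $\rho_{AB}>0$ and an isometry $V:A\to A_1A_2$. For $\alpha\in\{1,2\}$, let $\rho_\alpha$ and $\sigma_\alpha$ be the marginals of $V\rho V^\dagger$ on $A_\alpha B$ and $A_\alpha$. We restrict each $A_\alpha$ to the support of $\sigma_\alpha$. Then $\rho_\alpha>0$, because $\rho$ dominates a multiple of the identity. Set
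$$\sigma\equiv\rho_A,\qquad R\equiv\rho^{1/2},\qquad R_\alpha\equiv\rho_\alpha^{1/2},\qquad\Psi\equiv V\sigma^{1/2}\otimes I_B,$$
$$\delta_\alpha\equiv I(A;B)-I(A_\alpha;B),\qquad\delta\equiv\delta_1+\delta_2,$$
$$R(t)\equiv\sigma^{it}R\sigma^{-it},\qquad Z_\alpha(t)\equiv\sigma_\alpha^{it}R_\alpha\sigma_\alpha^{-it-1/2}.$$
For every operator $Y$ on $A_\alpha B$,
$$\|Y\Psi\|_2=\|Y\sigma_\alpha^{1/2}\|_2.\tag{4.1}$$
Let $\mathbb E_t$ denote expectation over a normal variable $t$ with mean $0$ and variance $1/4$.

**Proposition 3 (Transfer of the square root).** For $\alpha\in\{1,2\}$,
$$\mathbb E_t\|Z_\alpha(t)\Psi-VR(t)\|_2^2\lesssim\delta_\alpha.$$

**Proof.** The function
$$G(z)\equiv\rho_\alpha^z\sigma_\alpha^{-z}V\sigma^z\rho^{1/2-z}$$
is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1/2$. Unitary invariance gives $\|G(it)\|_2=1$. Together with (4.1), it also gives $\|G(1/2+it)\|_2=1$. Hence the harmonic function
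$$f(z)\equiv1-\operatorname{Re}\operatorname{Tr}\{G(0)^\dagger G(z)\}$$
equals $\frac12\|G(z)-G(0)\|_2^2$ on the boundary of the strip. We have $f(0)=0$, and the derivative of $f$ at $0$ along the real axis is $H(B|A_\alpha)-H(B|A)=\delta_\alpha$.

For $0<x<1/2$, the Poisson formula for the strip reads
$$f(x)=\sin(2\pi x)\int_{\mathbb R}\left[\frac{f(it)}{\cosh2\pi t-\cos2\pi x}+\frac{f(1/2+it)}{\cosh2\pi t+\cos2\pi x}\right]dt.$$
Dividing by $x$ and letting $x\searrow0$ gives
$$\begin{aligned}\delta_\alpha&\ge\pi\int\left[\frac{\|G(it)-G(0)\|_2^2}{\cosh2\pi t-1}+\frac{\|G(1/2+it)-G(0)\|_2^2}{\cosh2\pi t+1}\right]dt\\&\ge\frac\pi2\int\frac{\|G(1/2+it)-G(it)\|_2^2}{\cosh2\pi t}\,dt.\end{aligned}$$
The first inequality is Fatou's lemma. The second uses $a^2/p+b^2/q\ge(a+b)^2/(p+q)$ and the triangle inequality. Finally,
$$G(1/2+it)-G(it)=\rho_\alpha^{it}\sigma_\alpha^{-it}\,[Z_\alpha(t)\Psi-VR(t)]\,\sigma^{it}\rho^{-it}.$$
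The outer factors are unitary, and $e^{-2t^2}\lesssim1/\cosh2\pi t$. ∎

The operators $Z_\alpha(t)$ need not be Hermitian. The presence of two receivers forces them to be nearly so.

**Proposition 4 (Hermitian representatives).** There exist $t\in\mathbb R$ and Hermitian operators $X_0,X_1,X_2$ on $AB$, $A_1B$, $A_2B$, respectively, such that
$$\|X_0\sigma^{1/2}-R(t)\|_2^2=\|\Psi X_0-VR(t)\|_2^2\lesssim\delta,\qquad\|X_\alpha\Psi-VR(t)\|_2^2\lesssim\delta\quad(\alpha=1,2).$$

**Proof.** Let $Y_1$ act on $A_1B$ and $Y_2$ on $A_2B$. Then $\operatorname{Tr}_B\{Y_1^\dagger Y_2\}=\operatorname{Tr}_B\{Y_2Y_1^\dagger\}$. Since $\Psi\Psi^\dagger$ acts trivially on $B$, the cross terms cancel in $\|(Y_1-Y_2)\Psi\|_2^2-\|(Y_1-Y_2)^\dagger\Psi\|_2^2$. Therefore
$$\|(Y_1-Y_2)\Psi\|_2^2\ge\sum_{\alpha=1}^2\Big(\|Y_\alpha\sigma_\alpha^{1/2}\|_2^2-\|\sigma_\alpha^{1/2}Y_\alpha\|_2^2\Big).\tag{4.2}$$
We apply this to
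$$Y_\alpha(u)\equiv(2\pi)^{-1/2}\int(2/\pi)^{1/4}e^{-t^2}e^{-iut}Z_\alpha(t)\,dt.$$
Work in an eigenbasis of $\sigma_\alpha$ with eigenvalues $\lambda_j$, and put $h_{jk}\equiv\log(\lambda_j/\lambda_k)$, suppressing the index $\alpha$. Then
$$Y_\alpha(u)_{jk}=\gamma(h_{jk}-u)\,\lambda_k^{-1/2}(R_\alpha)_{jk},$$
where $\gamma$ is the square root of the standard normal density. Define
$$\Phi(h)\equiv\int_h^\infty\gamma(y)^2dy,\qquad q(h)\equiv\Phi(h)(1-e^h)+\Phi(-h)(1-e^{-h}).$$
We obtain
$$\begin{aligned}\delta&\gtrsim\int_{\mathbb R}\|(Y_1(u)-Y_2(u))\Psi\|_2^2\,du\\&\ge\sum_{\alpha,j,k}\|(R_\alpha)_{jk}\|_2^2\,\Phi(h_{jk})(1-e^{h_{jk}})\\&=\frac12\sum_{\alpha,j,k}\|(R_\alpha)_{jk}\|_2^2\,q(h_{jk}).\end{aligned}\tag{4.3}$$
The first inequality follows from Plancherel's theorem and Proposition 3. The second follows by restricting to $u<0$ and using (4.2). The equality holds because $R_\alpha$ is Hermitian.

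The function $q$ is even. For $h\ge0$ and independent standard normal variables $g_1,g_2$,
$$1-4\Phi(h)\Phi(-h)=\Pr\{|g_1|,|g_2|\le h\}\ge\Pr\{g_1^2+g_2^2\le h^2\}=1-e^{-h^2/2}.$$
Consequently
$$\frac{d}{dh}\log\frac{\Phi(-h)}{\Phi(h)}=\frac{\gamma(h)^2}{\Phi(h)\Phi(-h)}\ge\frac4{\sqrt{2\pi}}>\frac32.$$
So $\Phi(h)\le e^{-3h/2}\Phi(-h)$, and
$$q(h)=(1-e^{-h})\big(\Phi(-h)-e^h\Phi(h)\big)\ge\tfrac12(1-e^{-h/2})^2\qquad(h\ge0).\tag{4.4}$$

Let $T_\alpha$ be the Hermitian operator with blocks $(R_\alpha)_{jk}/\max\{\lambda_j,\lambda_k\}^{1/2}$. The $(j,k)$ block of $R_\alpha-T_\alpha\sigma_\alpha^{1/2}$ has norm at most $(1-e^{-|h_{jk}|/2})\|(R_\alpha)_{jk}\|_2$. By (4.3) and (4.4),
$$\|R_\alpha-T_\alpha\sigma_\alpha^{1/2}\|_2^2\lesssim\delta.$$
Use Proposition 3 to choose $t$ with $\sum_\alpha\|Z_\alpha(t)\Psi-VR(t)\|_2^2\lesssim\delta$, and set $X_\alpha\equiv\sigma_\alpha^{it}T_\alpha\sigma_\alpha^{-it}$. The claims for $\alpha=1,2$ follow from (4.1) and the triangle inequality.

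Finally, let $X_0\equiv V^\dagger X_1V$. Then $X_0\sigma^{1/2}-R(t)=V^\dagger(X_1\Psi-VR(t))$. Taking the adjoint of the left side and applying $V$ gives $\Psi X_0-VR(t)$, which proves the remaining claim. ∎

### 4.2 From three agreeing observables to a basis

**Proposition 5 (Three-party rounding).** Let $\psi\in\mathcal H_0\otimes\mathcal H_1\otimes\mathcal H_2$ be a unit vector. For $a$ in a finite set, let $X_{\alpha,a}$ be a Hermitian operator on $\mathcal H_\alpha$. Then the marginal $\psi_0$ has a pure-state decomposition $\sum_xp_x|u_x\rangle\langle u_x|$ with
$$\sum_xp_x\sum_a\operatorname{Var}_{u_x}(X_{0,a})\le\sum_{\alpha<\beta}\sum_a\|(X_{\alpha,a}-X_{\beta,a})\psi\|^2.$$

**Proof.** The minimum of the left side over decompositions is attained, and it is a convex lower semicontinuous function of $\psi_0$. It therefore equals the supremum of $\operatorname{Tr}\{K\psi_0\}$ over Hermitian $K$ satisfying
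$$\langle u|K|u\rangle\le\sum_a\operatorname{Var}_u(X_{0,a})\quad\text{for all unit vectors }u\in\mathcal H_0.$$
It suffices to show that, for each such $K$,
$$M\equiv\sum_{\alpha<\beta}\sum_a(X_{\alpha,a}-X_{\beta,a})^2-K\ge0.$$

Let $M\phi=\mu\phi$ with $\phi\neq0$. Choose a product unit vector $u=u_0\otimes u_1\otimes u_2$ maximizing $|\langle u|\phi\rangle|$, and rescale $\phi$ so that $\langle u|\phi\rangle=1$. For $w_\alpha\perp u_\alpha$ and real $s$,
$$\operatorname{Re}\Big\langle\bigotimes_\alpha(u_\alpha+sw_\alpha)\Big|\phi\Big\rangle\le\prod_\alpha(1+s^2\|w_\alpha\|^2)^{1/2}.$$
Write $u[w_\alpha]$ and $u[w_\alpha,w_\beta]$ for $u$ with the indicated factors replaced. Since the $w_\alpha$ are arbitrary, the first order in $s$ gives $\langle u[w_\alpha]|\phi\rangle=0$. The second order gives
$$2\operatorname{Re}\sum_{\alpha<\beta}\langle u[w_\alpha,w_\beta]|\phi\rangle\le\sum_\alpha\|w_\alpha\|^2.\tag{4.5}$$
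Let $w_{\alpha,a}$ be the component of $X_{\alpha,a}u_\alpha$ orthogonal to $u_\alpha$, so that $\|w_{\alpha,a}\|^2=\operatorname{Var}_{u_\alpha}(X_{\alpha,a})$. Then
$$\begin{aligned}\mu&=\langle u|M|u\rangle-2\operatorname{Re}\sum_a\sum_{\alpha<\beta}\langle u[w_{\alpha,a},w_{\beta,a}]|\phi\rangle\\&\ge\langle u|M|u\rangle-\sum_{\alpha,a}\|w_{\alpha,a}\|^2\\&\ge\sum_{\alpha,a}\|w_{\alpha,a}\|^2-\langle u_0|K|u_0\rangle\ \ge\ 0.\end{aligned}$$
The equality follows by expanding $Mu$ in $\mu=\langle Mu|\phi\rangle$, since terms with one replaced factor vanish. The first inequality is (4.5). The second holds because variances add in a product state and each party belongs to two pairs. The last is the condition on $K$. ∎

This rounding will give a frame on which $R$ acts approximately as $\sigma^{1/2}$ times an operator on $B$. The next step removes the factor $\sigma^{1/2}$, at the cost of a square root.

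**Proposition 6 (Spectral localization).** Let $R$ be the square root of a state on $AB$, let $S>0$ act on $A$, and let $0<\epsilon\le1$. Suppose that a frame $\{v_x\}$ and Hermitian operators $T_x$ on $B$ satisfy
$$\sum_x\|Rv_x-Sv_x\otimes T_x\|_2^2\le\epsilon.$$
Then there are a frame $\{w_y\}$ and Hermitian operators $T'_y$ with
$$\sum_y\|Rw_y-w_y\otimes T'_y\|_2^2\lesssim\sqrt\epsilon.$$

**Proof.** Put $T\equiv\sum_x|v_x\rangle\langle v_x|\otimes T_x$. By (3.1), $\|R-ST\|_2^2\le\epsilon$. Taking adjoints gives $\|R-TS\|_2^2\le\epsilon$. In an eigenbasis of $S$ with eigenvalues $s_j$,
$$(s_k-s_j)R_{jk}=s_k(R-ST)_{jk}-s_j(R-TS)_{jk}.$$
Dividing by $\max\{s_j,s_k\}$ and writing $l_{jk}\equiv\log(s_j/s_k)$, we get
$$\sum_{j,k}\|R_{jk}\|_2^2\min\{1,l_{jk}^2\}\lesssim\epsilon.\tag{4.6}$$

Let $\kappa\equiv\sqrt\epsilon$ and $g(l)\equiv(2\pi\kappa)^{-1/4}e^{-l^2/4\kappa}$. For real $u$, define
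$$G_u\equiv g(\log S-u),\qquad G'_u\equiv g(\log S-u+2\kappa)=e^{u-\kappa}G_uS^{-1}.$$
Both $G_u^2$ and $G_u'^2$ integrate to $I_A$. The vectors $w_{x,u}\equiv G_uv_x$ therefore resolve the identity. With $T'_{x,u}\equiv e^{u-\kappa}T_x$,
$$Rw_{x,u}-w_{x,u}\otimes T'_{x,u}=(RG_u-G'_uR)v_x+G'_u(Rv_x-Sv_x\otimes T_x).$$
Sum the squared norms over $x$ and integrate over $u$. The second term contributes at most $\epsilon$. The first contributes
$$\sum_{j,k}\|R_{jk}\|_2^2\cdot2\big(1-e^{-(l_{jk}+2\kappa)^2/8\kappa}\big)\le2\kappa+\frac2\kappa\sum_{j,k}\|R_{jk}\|_2^2\min\{1,l_{jk}^2\}\lesssim\sqrt\epsilon,$$
by $\|R\|_2=1$ and (4.6).

It remains to make the family finite. The pairs $(|w\rangle\langle w|,\|Rw-w\otimes T'\|_2^2)$ lie in a finite-dimensional space. By Carathéodory's theorem, their integral is a finite nonnegative combination of such pairs. Absorbing the square roots of the coefficients into the vectors gives the required frame. ∎

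**Proposition 7 (Orthogonalization).** Let $R=\rho_{AB}^{1/2}$, let $\{w_y\}$ be a frame, and let $T_y$ be Hermitian operators on $B$. Put $\eta\equiv\sum_y\|Rw_y-w_y\otimes T_y\|_2^2$. Then some dephasing satisfies
$$\|\rho-\Pi(\rho)\|_1\le16\sqrt\eta.$$

**Proof.** Let $\hat R\equiv\sum_y|w_y\rangle\langle w_y|\otimes T_y$. Define a nonnegative quadratic form on Hermitian operators on $A$ by
$$\Omega(X)\equiv\frac12\sum_{y,z}|\langle w_y|X|w_z\rangle|^2\,\|T_y-T_z\|_2^2.$$
Expanding the squares gives
$$\eta=\|R-\hat R\|_2^2+\Omega(I).\tag{4.7}$$
For a unit vector $e$ and $P=|e\rangle\langle e|$, the numbers $|\langle w_y|e\rangle|^2$ form a probability distribution, and $\Omega(P)$ is the variance of $T_y$ under it. By (3.1),
$$\Omega(P)=\min_T\sum_y|\langle w_y|e\rangle|^2\|T_y-T\|_2^2\ge\min_T\|\hat Re-e\otimes T\|_2^2=\|(I-P)\hat Re\|_2^2.\tag{4.8}$$

Let $n\equiv|A|$ and $Q_n\equiv I_A$. Given a projector $Q_k$ of rank $k\ge1$, sample $z$ with probability $\|Q_kw_z\|^2/k$ and set
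$$e_k\equiv Q_kw_z/\|Q_kw_z\|,\qquad P_k\equiv|e_k\rangle\langle e_k|,\qquad Q_{k-1}\equiv Q_k-P_k.$$
This produces a random orthonormal basis. We have $\mathbb E[P_k|Q_k]=Q_k/k$, so $\mathbb EP_k=I/n$ by induction. Choosing $T=T_z$ in the first minimum of (4.8) gives
$$\mathbb E[\Omega(P_k)|Q_k]\le2\Omega(Q_k)/k.$$
Since $\Omega$ is quadratic,
$$\mathbb E[\Omega(Q_{k-1})|Q_k]=(1-2/k)\,\Omega(Q_k)+\mathbb E[\Omega(P_k)|Q_k]\le\Omega(Q_k).$$
Hence $\mathbb E\,\Omega(P_k)\le2\Omega(I)/k$.

Let $\Pi$ be the dephasing in this basis, and let $N\equiv R-\Pi(R)$. Then $Ne_k=(I-P_k)Re_k$, so (4.7) and (4.8) yield
$$\mathbb E\|Ne_k\|_2^2\le\frac{4\Omega(I)}k+\frac{2\|R-\hat R\|_2^2}n\le\frac{4\eta}k.$$
Put $W\equiv\sum_k(n/k)^{1/4}P_k$. Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$,
$$\mathbb E\|NW^{-1}\|_2^2\le8\eta,\qquad\mathbb E\|RW\|_2^2\le2.$$
Now $\rho-\Pi(R)^2=RN+N\Pi(R)$, and $\|W\Pi(R)\|_2\le\|WR\|_2$. Inserting $WW^{-1}$ and applying the Hölder and Cauchy–Schwarz inequalities gives
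$$\mathbb E\|\rho-\Pi(R)^2\|_1\le2\,\mathbb E\big[\|RW\|_2\|NW^{-1}\|_2\big]\le8\sqrt\eta.$$
Since $\Pi$ fixes $\Pi(R)^2$, we have $\|\rho-\Pi(\rho)\|_1\le2\|\rho-\Pi(R)^2\|_1$, and the claim follows. ∎

### 4.3 Faithfulness

**Theorem 8 (Dimension-free no-local-broadcasting).** For every state $\rho_{AB}$,
$$\|\rho-\mathrm{CQ}\|_1\le\min_\Pi\|\rho-\Pi(\rho)\|_1\lesssim\Delta(\overline A;B)_\rho^{1/4}.$$

**Proof.** It suffices to prove the bound with $\delta$ in place of $\Delta$, for each fixed isometry $V$. Both sides are then continuous in $\rho$, so we may assume that $\rho>0$.

Take $t$ and $X_0,X_1,X_2$ from Proposition 4. Expand $X_\alpha=\sum_aX_{\alpha,a}\otimes E_a$, where $\{E_a\}$ is a Hilbert–Schmidt orthonormal basis of Hermitian operators on $B$. Regard $V\sigma^{1/2}$ as a unit vector on $A_0A_1A_2$, with $A_0\cong A$ carrying its column index. Its marginal on $A_0$ is $\sigma^{\mathsf T}$, and right multiplication by $X_{0,a}$ acts as $X_{0,a}^{\mathsf T}$ on $A_0$. The right side of Proposition 5 then equals
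$$\|\Psi X_0-X_1\Psi\|_2^2+\|\Psi X_0-X_2\Psi\|_2^2+\|X_1\Psi-X_2\Psi\|_2^2\lesssim\delta.$$
After complex conjugation, we obtain a decomposition $\sigma=\sum_xp_x|u_x\rangle\langle u_x|$ with
$$\sum_xp_x\|X_0u_x-u_x\otimes T_x\|_2^2\lesssim\delta,\qquad T_x\equiv\langle u_x|X_0|u_x\rangle.$$
The vectors $v_x\equiv\sqrt{p_x}\,\sigma^{-1/2}u_x$ form a frame. Using (3.1) and $\|X_0\sigma^{1/2}-R(t)\|_2^2\lesssim\delta$, we get
$$\sum_x\|R(t)v_x-\sigma^{1/2}v_x\otimes T_x\|_2^2\le K\delta$$
for a universal constant $K$.

If $K\delta\ge1$, the theorem is trivial. Otherwise, apply Propositions 6 and 7 to $R(t)$ and let $\epsilon\searrow K\delta$. This proves the bound for the state $\sigma^{it}\rho\sigma^{-it}$, which differs from $\rho$ by a unitary on $A$. ∎

The next statement follows from Theorem 8 and Proposition 2.

**Corollary 9.** If $C$ purifies $\rho_{AB}$, then
$$\lim_{n\to\infty}\tfrac1nD(\overline{A^n};B^n)_{\rho^{\otimes n}}\ \ge\ E^{\rm sq}(B;C)-I(B\rangle C)\ \gtrsim\ \|\rho_{AB}-\mathrm{CQ}\|_1^4.$$

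## 5 Faithfulness of measurement recoverability

In this section we prove (2.1). The upper bound holds for a quantity that is no larger than $D_F$.

**Definition 10 (Surprisal of broadcasting).** Let
$$B_F(\overline A;B)_\rho\equiv-\log\max_{\Lambda_{A\to A_1A_2}}\ \min_{\alpha\in\{1,2\}}F(\rho_{AB},\Lambda_\alpha(\rho_{AB})),$$
where $A_1\cong A_2\cong A$ and $\Lambda_\alpha$ is the marginal channel to $A_\alpha$.

After a measurement one can prepare two copies, so $B_F\le D_F$. Level $k\ge2$ of the hierarchy of [Pia16] optimizes over broadcasts to $k$ receivers with Bose-symmetric output. It lies between $B_F$ and $D_F$.

**Proposition 11 (Upper bound).** If $d\ge2$ and $\min\{|A|,|B|\}\le d$, then
$$\min_\Pi\|\rho-\Pi(\rho)\|_1\lesssim\big(B_F(\overline A;B)_\rho\log^2d\big)^{1/8}.$$

**Proof.** For an optimal $\Lambda$, write $F(\rho,\Lambda_\alpha(\rho))=\cos^2\theta_\alpha$ with $\theta_\alpha\in[0,\pi/2]$. Then $\theta_\alpha^2\le-\log\cos^2\theta_\alpha\le B_F$. Lemma 16 in the appendix gives $\Delta\le4\log(2d)\sqrt{B_F}$, and Theorem 8 applies. ∎

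**Remark.** Take $B$ to be a classical label. Suppose that one channel broadcasts each of $\rho_1,\dots,\rho_d$ with both marginal fidelities at least $e^{-\varepsilon}$. Then for every prior $p$, some dephasing satisfies
$$\sum_xp_x\|\rho_x-\Pi(\rho_x)\|_1\lesssim(\varepsilon\log^2d)^{1/8}.$$
This is a robust form of [BCF+96] that is independent of the Hilbert space dimension.

For the lower bound, we first encode a bit in noncommuting states that survive many rounds of measurement and preparation. Let $n\ge5$, take indices modulo $n$, and let $\varphi_k$ be the projector onto $(|k\rangle+|k+1\rangle)/\sqrt2\in\mathbb C^n$. For $b\in[0,1]$, define the state
$$\tau(b)\equiv\frac1n\sum_k\big(1+b\cos(2\pi k/n)\big)\varphi_k.$$
Let $\mathcal N$ measure in the standard basis and prepare $(\varphi_{k-1}+\varphi_k)/2$ on outcome $k$. Then $\mathcal N(\varphi_k)=(\varphi_{k-1}+2\varphi_k+\varphi_{k+1})/4$, and so
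$$\mathcal N(\tau(b))=\tau(\lambda b),\qquad\lambda\equiv\cos^2(\pi/n).\tag{5.1}$$
We will use the estimate
$$-\log\cos^2y\le\tan^2y\le2y^2\qquad(0\le y\le\pi/5).\tag{5.2}$$
In particular, $\lambda^j\ge e^{-2\pi^2}$ for $j\le n^2$.

**Lemma 12.** There is a universal $c_0>0$ with the following property. Let $n\ge5$ and $J_b\equiv n\tau(b)$. For $e^{-2\pi^2}\le b\le1$ and $0\le r\le c_0\sqrt n$,
$$\|[e^{irJ_0},e^{irJ_b}]\|_2\gtrsim r^2/\sqrt n.$$

**Proof.** Let $\mathsf X|k\rangle=|k+1\rangle$ and $\mathsf Z|k\rangle=e^{2\pi ik/n}|k\rangle$. Then
$$J_b=\tfrac12(I+\mathsf X)\big(I+\tfrac b2(\mathsf Z+\mathsf Z^\dagger)\big)(I+\mathsf X^\dagger).$$
The commutator of two monomials $\mathsf X^p\mathsf Z^q$ with bounded exponents is another such monomial times a scalar of size $O(1/n)$. Hence $\Gamma\equiv[J_0,J_b]$ satisfies
$$\|\Gamma\|_\infty\lesssim1/n,\qquad\|[J_0,\Gamma]\|_\infty+\|[J_b,\Gamma]\|_\infty\lesssim1/n^2.$$
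For $n\ge5$, direct calculation gives
$$\langle k+2|\Gamma|k\rangle=\tfrac b4\big(\cos(2\pi k/n)-\cos(2\pi(k+1)/n)\big).$$
Therefore $\|\Gamma\|_2^2\ge b^2n\sin^2(\pi/n)/8\ge b^2/(2n)$.

Duhamel's formula, applied twice, gives
$$[e^{irJ_0},e^{ir'J_b}]=-\int_0^r\!\!\int_0^{r'}e^{iuJ_0}e^{ivJ_b}\,\Gamma\,e^{i(r'-v)J_b}e^{i(r-u)J_0}\,dv\,du.$$
In particular, this commutator has operator norm at most $rr'\|\Gamma\|_\infty$. Now set $r'=r$. In the integrand, move $\Gamma$ to the left and then exchange $e^{iuJ_0}$ with $e^{irJ_b}$. This turns the integrand into $\Gamma e^{irJ_b}e^{irJ_0}$, with an error of operator norm $O((r+r^2)/n^2)$. For $c_0\le1$, the Hilbert–Schmidt norm of the error is $O(c_0/\sqrt n)$. It is at most $\|\Gamma\|_2/2$ when $c_0$ is small enough. ∎

We now pass $L$ bits through this encoding, one after another, under the control of a clock.

**Proposition 13 (Lower bound).** For all integers $L\ge1$ and $n\ge5$, there is a state with $B$ classical, $|B|=2^L$, and $|A|=Ln^32^L$, such that
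$$D_F(\overline A;B)_\rho\le\frac{2\pi^2}{L^2n^4},\qquad\|\rho-\mathrm{CQ}\|_1\gtrsim\frac1{\sqrt n}.$$

**Proof.** System $A$ consists of a clock, an $L$-bit memory, and a copy of $\mathbb C^n$. The clock has $M\equiv Ln^2$ values $m=1,\dots,M$. We identify them, in lexicographic order, with pairs $(\ell,j)$, where $1\le\ell\le L$ and $0\le j<n^2$. The clock distribution is
$$p_m\equiv\frac2{M+1}\sin^2\frac{\pi m}{M+1}.$$
For $x\in\{0,1\}^L$, let $x_{>\ell}$ be $x$ with its first $\ell$ bits set to zero. Define
$$\rho_x\equiv\sum_{m=(\ell,j)}p_m\,|m\rangle\langle m|\otimes|x_{>\ell}\rangle\langle x_{>\ell}|\otimes\tau(x_\ell\lambda^j),\qquad\rho_{AB}\equiv2^{-L}\sum_x\rho_x\otimes|x\rangle\langle x|_B.$$

*Recoverability.* Let $\mathcal E$ measure the clock and memory, and advance the clock cyclically. If $j<n^2-1$, it re-prepares the memory and applies $\mathcal N$ to the third register. If $j=n^2-1$ and $\ell<L$, it replaces the third register by $\tau(x_{\ell+1})$ and erases $x_{\ell+1}$ from the memory. At the last clock value, it prepares a fixed state of these two registers.

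This channel is entanglement breaking. By (5.1), it sends the normalized $m$th term of $\rho_x$ to the normalized $(m+1)$th term for every $m<M$. Root fidelity adds over orthogonal blocks, so
$$\sqrt{F(\rho_x,\mathcal E(\rho_x))}\ge\sum_{m<M}\sqrt{p_mp_{m+1}}=\cos\frac\pi{M+1}.\tag{5.3}$$
Averaging over $x$ and using (5.2) gives $D_F\le2\pi^2/M^2$.

*Distance.* Let $\chi$ be classical-quantum in a basis $\{e\}$, and put $\zeta\equiv\|\rho-\chi\|_1$. Measuring $B$ gives positive operators $\chi_x$, diagonal in this basis, with $\mathbb E_x\|\rho_x-\chi_x\|_1\le\zeta$ for uniform $x$. For $s>0$,
$$\|e^{is\rho_x}-e^{is\chi_x}\|_2^2\le2\|e^{is\rho_x}-e^{is\chi_x}\|_1\le2s\|\rho_x-\chi_x\|_1.$$
Let $z_{x,e}$ be the eigenvalue of $e^{is\chi_x}$ on the vector $e$. Let $e_{m,y}\in\mathbb C^n$ be the component of $e$ with clock value $m$ and memory value $y$. For $m=(\ell,j)$ and $a\in\{0,1\}$, put $U_{m,a}\equiv\exp(isp_m\tau(a\lambda^j))$. Keeping only the components with $y=x_{>\ell}$ gives
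$$2s\zeta\ge\sum_{m=(\ell,j)}\mathbb E_x\sum_e\|(U_{m,x_\ell}-z_{x,e})\,e_{m,x_{>\ell}}\|^2.\tag{5.4}$$
For unitaries $U,U'$ and phases $z,z'$, the identity $[U,U']=[U-z,U'-z']$ implies
$$\|[U,U']v\|^2\le8\big(\|(U-z)v\|^2+\|(U'-z')v\|^2\big).$$
In the $m$th term of (5.4), pair the strings that differ only in bit $\ell$. Since $\sum_e|e_{m,y}\rangle\langle e_{m,y}|=I_n$, we obtain
$$2s\zeta\ge\frac1{16}\sum_m\|[U_{m,0},U_{m,1}]\|_2^2.$$
Choose $s\equiv c_0n^{3/2}(M+1)/2$. Lemma 12 applies to the $m$th term with $r=sp_m/n=c_0\sqrt n\sin^2(\pi m/(M+1))$. Hence
$$s\zeta\gtrsim n\sum_m\sin^8\frac{\pi m}{M+1}\ge\frac{nM}{16},$$
where the last step is Jensen's inequality. Thus $\zeta\gtrsim n^{-1/2}$. ∎

**Theorem 14 (Optimal faithfulness).** Formula (2.1) holds for all integers $d\ge2$ and all $\varepsilon>0$. It remains valid if $D_F$ is replaced by $B_F$, or by any quantity between $B_F$ and $D_F$.

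**Proof.** The upper bound follows from Proposition 11 and $\|\rho-\mathrm{CQ}\|_1\le2$. For the lower bound, use Proposition 13 with
$$L=\lfloor\log_2d\rfloor,\qquad n=\max\Big\{5,\Big\lceil\big(2\pi^2/(\varepsilon L^2)\big)^{1/4}\Big\rceil\Big\}.$$
Then $|B|\le d$, $D_F\le\varepsilon$, and $n^{-1/2}\gtrsim\min\{1,(\varepsilon\log^2d)^{1/8}\}$. ∎

**Remark.** For $L=1$, data processing and Lemma 16 give
$$\Delta\le D\le I(A;B)_\rho-I(A;B)_{\mathcal E(\rho)}\lesssim n^{-2},$$
while the distance is $\gtrsim n^{-1/2}$. The exponents in Theorem 8 and Corollary 9 are therefore optimal, even when $B$ is a classical bit. For $n=5$, the distance is bounded below by a constant, while $D_F\lesssim1/\log^2(|A||B|)$.

**Proposition 15 (Maximal separation).** For every prime $q$ and every integer $L\ge4$, there is a state with $B$ classical such that
$$D_F(\overline A;B)_\rho\le2\pi^2/L^2,\qquad\|\rho-\mathrm{CQ}\|_1\ge2-2\sqrt{2/(q+1)}.$$

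**Proof.** Let $\{\psi_a\}$ be the vectors of a complete set of mutually unbiased bases in $\mathbb C^q$. They form a 2-design [KR05], so that $\mathbb E_a|\langle v|\psi_a\rangle|^4=2\|v\|^4/(q(q+1))$ for all $v$. Let $B$ hold a uniform string $x$ of $L$ labels, and set
$$\rho_x\equiv\sum_{\ell=1}^Lp_\ell\,|\ell\rangle\langle\ell|\otimes|x_{>\ell}\rangle\langle x_{>\ell}|\otimes|\psi_{x_\ell}\rangle\langle\psi_{x_\ell}|,$$
with the sine weights for $M=L$. A channel that reads and erases the next label, prepares its state, and advances the clock satisfies (5.3). This gives the bound on $D_F$.

Let $\chi$ be classical-quantum in a basis $\{e\}$, with dephasing $\Pi$. The Powers–Størmer inequality $\|\sqrt\rho-\sqrt\chi\|_2^2\le\|\rho-\chi\|_1$ [PS70] gives $\|\rho-\chi\|_1\ge2-2\|\Pi(\sqrt\rho)\|_2$. With components denoted as before, and zero components omitted,
$$\begin{aligned}\|\Pi(\sqrt\rho)\|_2^2&=\mathbb E_x\sum_e\Big(\sum_\ell\sqrt{p_\ell}\,|\langle e_{\ell,x_{>\ell}}|\psi_{x_\ell}\rangle|^2\Big)^2\\&\le\mathbb E_x\sum_{e,\ell}p_\ell\frac{|\langle e_{\ell,x_{>\ell}}|\psi_{x_\ell}\rangle|^4}{\|e_{\ell,x_{>\ell}}\|^2}=\frac2{q+1}.\end{aligned}$$
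The inequality is Cauchy–Schwarz with $\sum_\ell\|e_{\ell,x_{>\ell}}\|^2\le1$. The last equality follows by averaging over $x_\ell$ and using $\sum_e\|e_{\ell,y}\|^2=q$. ∎

## 6 Conclusion

We have determined, up to universal constants, how far a state that is nearly recoverable from a measurement can be from the classical-quantum states, given a bound on its smaller local dimension. The two kinds of discord-like measures compared in [SW14] are inequivalent in large dimensions. A measurement can destroy a noncommuting encoding and replace it with a fresh one drawn from classical memory. Spreading the clock over many steps hides this change from the fidelity. The mutual information still records the loss, and a small loss forces near classicality in every dimension, already for two receivers.

Two questions remain open. Our examples need $|A|$ to grow as $\varepsilon\to0$, so they do not determine the best exponent for fixed $|A|$. We have also not optimized any constants, and it would be useful to know the best one in Theorem 8.

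## A Appendix

The following lemma is a fully quantum form of the angular continuity bound of [LKAT23]. The moment estimate in its proof is of the type used in [DF19].

**Lemma 16.** If $F(\rho_{AB},\tau_{AB})=\cos^2\theta$ with $\theta\in[0,\pi/2]$, then
$$|H(B|A)_\rho-H(B|A)_\tau|\le2\theta\log(2|B|),$$
$$|I(A;B)_\rho-I(A;B)_\tau|\le4\theta\log(2\min\{|A|,|B|\}).$$

**Proof.** By Uhlmann's theorem, purifications of $\rho$ and $\tau$ are joined by a unit-speed path $\psi_s$ of length $\theta$. Replace it by $\sqrt{1-\nu}\,\psi_s+\sqrt\nu\,\phi$, where $\phi$ purifies the maximally mixed state using an orthogonal sector of the purifying system. The speed is at most one, and each marginal $\omega_{AB}$ along the path is positive definite. We let $\nu\searrow0$ at the end. Differentiation and Cauchy–Schwarz give
$$\Big|\frac d{ds}H(B|A)_\omega\Big|\le2\|(\log\omega-\log\omega_A)\,\omega^{1/2}\|_2.$$
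Take spectral decompositions $\omega=\sum_jr_j|j\rangle\langle j|$ and $\omega_A=\sum_k\lambda_kP_k$. The square of the norm above is $\mathbb E\xi^2$, where $\xi=\log(r_j/\lambda_k)$ with probability $r_j\langle j|P_k|j\rangle$. We have
$$\mathbb Ee^{-\xi}=|B|,\qquad\mathbb Ee^\xi=\operatorname{Tr}\{\omega^2\omega_A^{-1}\}\le|B|,$$
where the inequality uses $\omega\le|B|\,\omega_A\otimes I_B$. The function $y\mapsto\cosh\sqrt y$ is convex, so $\cosh\sqrt{\mathbb E\xi^2}\le|B|$. Hence $\sqrt{\mathbb E\xi^2}\le\log(2|B|)$, and integration proves the first bound.

For the second, apply the first to both terms of $I(A;B)=H(B)-H(B|A)$, and then exchange $A$ and $B$. ∎

## References

[AK65] E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. *Bell Syst. Tech. J.* 44, 725 (1965).

[BCF+96] H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa, and B. Schumacher. Noncommuting mixed states cannot be broadcast. *Phys. Rev. Lett.* 76, 2818 (1996).

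[BDM99] V. Bužek, R. Derka, and S. Massar. Optimal quantum clocks. *Phys. Rev. Lett.* 82, 2207 (1999).

[BPH15] F. G. S. L. Brandão, M. Piani, and P. Horodecki. Generic emergence of classical features in quantum Darwinism. *Nat. Commun.* 6, 7908 (2015).

[CSW12] M. Christandl, N. Schuch, and A. Winter. Entanglement of the antisymmetric state. *Commun. Math. Phys.* 311, 397 (2012).

[CW04] M. Christandl and A. Winter. "Squashed entanglement": an additive entanglement measure. *J. Math. Phys.* 45, 829 (2004).

[DF19] F. Dupuis and O. Fawzi. Entropy accumulation with improved second-order term. *IEEE Trans. Inf. Theory* 65, 7596 (2019).

[DFLY05] R. Duan, Y. Feng, X. Li, and M. Ying. Multiple-copy entanglement transformation and entanglement catalysis. *Phys. Rev. A* 71, 042319 (2005).

[FR15] O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Commun. Math. Phys.* 340, 575 (2015).

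[HKPV06] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surv.* 3, 206 (2006).

[JRS+18] M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* 19, 2955 (2018).

[JWX26] F. G. Jeronimo, P. Wu, and H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.

[KR05] A. Klappenecker and M. Rötteler. Mutually unbiased bases are complex projective 2-designs. *Proc. IEEE ISIT* (2005).

[LKAT23] M. L. Liu, F. Kanitschar, A. Arqand, and E. Y.-Z. Tan. Lipschitz continuity of quantum-classical conditional entropies with respect to angular distance and related properties. *Phys. Rev. A* 107, 022426 (2023).

[LS10] S. Luo and W. Sun. *Phys. Rev. A* 82, 012338 (2010).

[LW17] M. Lemm and M. M. Wilde. Information-theoretic limitations on approximate quantum cloning and broadcasting. *Phys. Rev. A* 96, 012304 (2017).

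[MV97] N. Marzari and D. Vanderbilt. Maximally localized generalized Wannier functions for composite energy bands. *Phys. Rev. B* 56, 12847 (1997).

[OZ01] H. Ollivier and W. H. Zurek. Quantum discord: a measure of the quantumness of correlations. *Phys. Rev. Lett.* 88, 017901 (2001).

[PHH08] M. Piani, P. Horodecki, and R. Horodecki. No-local-broadcasting theorem for multipartite quantum correlations. *Phys. Rev. Lett.* 100, 090502 (2008).

[Pia16] M. Piani. Hierarchy of efficiently computable and faithful lower bounds to quantum discord. *Phys. Rev. Lett.* 117, 080401 (2016). arXiv:1501.06855.

[PS70] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16, 1 (1970).

[QHG26] X. Qiu, Y. Han, and J. Gu. Separating squashed entanglement from conditional entanglement of mutual information. arXiv:2612.39274.

[SW14] K. P. Seshadreesan and M. M. Wilde. Fidelity of recovery, geometric squashed entanglement, and measurement recoverability. arXiv:1410.1441.

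[Wil15] M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A* 471, 20150338 (2015).

[XFWD17] W. Xie, K. Fang, X. Wang, and R. Duan. Approximate broadcasting of quantum correlations. *Phys. Rev. A* 96, 022302 (2017).

[Yan26] D. Yang. Conditional entanglement of mutual information is dimension-independent faithful. arXiv:2612.41308.
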